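\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\OO}{\mathcal{O}}

\title{Tight Convergence Bounds for Asynchronous\\ Majority-based Preference Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preference diffusion on a connected undirected graph with $n$ nodes and $m$ edges, where every node ranks $\alpha\ge3$ alternatives. In each round, a random node inspects a random pair of alternatives. It swaps them if they are adjacent in its ranking and a strict majority of its neighbors rank them the other way. The worst-case convergence time was known to lie between $\Omega(n^2\alpha^2)$ and $nm\alpha^4$.

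We prove that the process converges within $(\frac14+o(1))\,nm\alpha(\alpha-1)^3$ rounds, in expectation and with high probability. This bound is attained, including its leading constant, for every $\alpha\ge3$ whenever $m/n\to\infty$ and $m/n^2\to0$. It is attained up to a constant factor whenever $(1+\epsilon)n\le m\le(1-\epsilon)\binom n2$ for a fixed $\epsilon>0$. In our examples only one swap is possible at any time, so no update schedule can reduce the number of swaps.

Finally, we give a directed graph on 20 nodes and an initial profile from which the process never converges. This settles a question left open by Brill, Elkind, Endriss, and Grandi.
\end{abstract}

\section{Introduction}
People revise their views after talking to those around them. When the topic is a choice among several candidates or products, a view is a ranking, and a revision is often small: two options that were close trade places. It is natural to ask whether such revisions ever stop, and how long they can go on.

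Majority-based diffusion models make these questions precise. Individuals are the nodes of a graph, and each one moves towards the opinion of most of its neighbors. The Preference Diffusion model~\cite{farnoud,brill} applies this rule to rankings, one pair of alternatives at a time. The pairs interact, because two alternatives can be swapped only when nothing is ranked between them.

Zehmakan~\cite{zehmakan} proved that the asynchronous process converges on every undirected graph, and gave upper and lower bounds on the time it needs. The bounds differ by a factor of order $\alpha^2m/n$. That work points out the gap in $\alpha$ and asks for constructions with other numbers of edges. We determine the dependence on all three parameters and, for graphs with superlinearly but subquadratically many edges, the leading constant.

\subsection{Preliminaries}
\textbf{Graph Definitions.} Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges. We write $\Gamma(v)$ for the neighborhood of $v$ and $d(v)$ for its degree.

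\textbf{Preference Diffusion Model.} A \emph{profile} assigns to each node a strict linear order on a set of $\alpha$ alternatives. We write orders from top to bottom. The swap $x\up y$ moves $x$ from immediately below $y$ to immediately above it. It is \emph{enabled} at $v$ if $v$ ranks $x$ immediately below $y$ and more than half of its neighbors rank $x$ above $y$.

A node \emph{updates} by drawing an unordered pair of alternatives uniformly at random and swapping it if that swap is enabled. In the asynchronous (APD) model, one uniformly random node updates in each round. In the synchronous (SPD) model, all nodes update at once, with independent draws. A profile is \emph{fixed} if no swap is enabled. The \emph{convergence time} $T$ is the number of rounds until the profile is fixed. Throughout,
\[
N:=\binom\alpha2,\qquad K:=\frac{m(\alpha-1)^2}{2},\qquad \tau:=nNK=\frac{nm\alpha(\alpha-1)^3}{4}.
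\]

\textbf{Margins and Gains.} Let $\chi_v(x,y)$ be $1$ if $v$ ranks $x$ above $y$, and $-1$ otherwise. The \emph{margin} at $v$ is $\mu_v(x,y):=\sum_{u\in\Gamma(v)}\chi_u(x,y)$. The \emph{gain} of the pair $\{x,y\}$ at $v$ is $-\chi_v(x,y)\mu_v(x,y)$, the number of disagreeing neighbors minus the number of agreeing ones. Thus a swap is enabled exactly when its pair is adjacent and has positive gain.

\textbf{Forced Runs.} A sequence of swaps from an initial profile is a \emph{forced run} if each swap is, when it is made, the only enabled swap in the graph. A finite forced run must end in a fixed profile. On a forced run of length $\ell$, the convergence time of the APD model is a sum of $\ell$ independent geometric variables of mean $nN$.

\textbf{Some Useful Inequalities.} We use two standard facts.
\begin{itemize}
\item \textit{Waiting times:} If $X$ is a sum of $\ell$ independent geometric variables of mean $M$, then Chebyshev's inequality gives $\mathbb P[|X-\ell M|\ge\ell^{3/4}M]\le\ell^{-1/2}$.
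\item \textit{Additive drift:} Suppose that a nonnegative process starts at a value of at most $x$, and that its conditional expected decrease is at least $\delta>0$ in every round before a stopping time. Then that stopping time has expectation at most $x/\delta$.
\end{itemize}

\textbf{Assumptions.} We assume $\alpha\ge3$. Except in Section~\ref{sec:directed}, graphs are undirected and connected. Asymptotic statements refer to $n\to\infty$ and hold uniformly in $\alpha$, which may be constant or grow at any rate. An event holds w.h.p.\ if its probability is $1-o(1)$. The constant in $\OO_q(\cdot)$ may depend on $q$.

\subsection{Our Contribution}
We prove that the APD model converges in at most $(1+o(1))\tau$ rounds (Theorem~\ref{thm:upper}). This improves the bound $nm\alpha^4$ of~\cite{zehmakan} by a constant factor. For three alternatives, $81nm$ becomes $(6+o(1))nm$.

Our main result is that the new bound is best possible (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). If $m/n\to\infty$ and $m/n^2\to0$, the worst-case convergence time is $(1+o(1))\tau$. If $(1+\epsilon)n\le m\le(1-\epsilon)\binom n2$ for a fixed $\epsilon>0$, it is $\Theta(nm\alpha^4)$. In terms of $n$ and $\alpha$ alone, this raises the lower bound from $\Omega(n^2\alpha^2)$ to the optimal $\Omega(n^3\alpha^4)$.

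The examples are forced runs, so they apply to every schedule. They also determine the worst-case expected convergence time of the SPD model when $n=o(\alpha^2)$, $m/n\to\infty$, and $m/n^2\to0$.

Lastly, we show that convergence can fail on directed graphs, for every $\alpha\ge3$ and under every schedule (Theorem~\ref{thm:directed}).

\subsection{Related Work}
\textit{Does the process converge?} The model was studied on complete graphs in~\cite{farnoud}. Brill et al.~\cite{brill} proved convergence on directed acyclic graphs, and on general directed graphs under a condition on the profiles that arise. Zehmakan~\cite{zehmakan} settled the undirected case and lists the general directed case as open.

\textit{How long does it take?} To our knowledge, the best previous bounds for the APD model are those of~\cite{zehmakan}. The upper bound is stated there as $nm\alpha^4$, and its proof gives $\frac32nmN^2$. The lower bound $\Omega(n^2\alpha^2)$ uses a graph with $\Theta(n)$ edges. Our upper bound keeps the potential and the waiting-time argument of that paper, and adds Lemma~\ref{lem:gain}.

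For two alternatives, Frischknecht, Keller, and Wattenhofer~\cite{fkw} showed that an adversarial sequential schedule can take quadratically many flips, whereas some schedule always finishes in $\OO(n)$ flips. Our result shows that the latter fails with three alternatives. For minority processes, Papp and Wattenhofer~\cite{pw} proved a lower bound of $\Omega(n^{2-\epsilon})$ under every schedule.

\textit{Which ideas do we borrow?} The adversarial constructions in~\cite{fkw,pw} flip a large group back and forth by means of single nodes of alternating colors. Nodes that never change, and a relay chain that is traversed many times, appear in~\cite{pw}. Monien and Tscheuschner~\cite{mt} add nodes to a weighted Max-Cut instance in order to enforce a prescribed sequence of flips. Moving disagreements along a path of slowly changing weights is a folklore example in local search. We realize margins by pairs of orders, following McGarvey~\cite{mcgarvey}; see~\cite{bachmeier} for versions with few voters. The new tasks here are to force quadratically many swaps with a constant number of control nodes, and to do so while losing almost none of the potential.

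\section{Convergence Time}
Let $\phi_{uv}$ be the number of pairs of alternatives on which $u$ and $v$ disagree. Following~\cite{zehmakan}, put $\Phi:=\sum_{\{u,v\}\in E}\phi_{uv}$. Then $0\le\Phi\le mN\le\frac32K$, and a single swap decreases $\Phi$ by its gain. The next lemma shows that the process is fast while $\Phi$ is well above $K$.

\begin{lemma}\label{lem:gain}
In every profile, the gains of the enabled swaps sum to at least $4(\Phi-K)$.
\end{lemma}
\begin{proof}
A neighbor $u$ agrees with $v$ on at most $N-\phi_{uv}$ of the $\alpha-1$ adjacent pairs of $v$. It therefore contributes at least $\alpha-1-2(N-\phi_{uv})$ to the sum of their gains. Summing over the $2m$ choices of $(v,u)$, the gains of all adjacent pairs at all nodes add up to at least
\[
2m(\alpha-1)-4mN+4\Phi=4(\Phi-K).
\]
Discarding the nonpositive gains cannot decrease the sum.
\end{proof}

\begin{theorem}\label{thm:upper}
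In the APD model on a connected undirected graph with $\alpha\ge3$, and from any initial profile, $\mathbb E[T]\le nN(K+2\sqrt K)=(1+o(1))\tau$. Moreover, $T\le(1+o(1))\tau$ w.h.p.
\end{theorem}
\begin{proof}
Let $T_1$ be the first time at which $\Phi\le K+\sqrt K$. By Lemma~\ref{lem:gain}, the expected decrease of $\Phi$ in each earlier round is at least $4\sqrt K/(nN)$. Additive drift gives $\mathbb E[T_1]\le nN\sqrt K$.

After time $T_1$, at most $\ell:=\lfloor K+\sqrt K\rfloor$ swaps can occur. Until the profile is fixed, each round produces a swap with probability at least $1/(nN)$. Hence $T-T_1$ is stochastically dominated by a sum of $\ell$ independent geometric variables of mean $nN$. This proves the bound on $\mathbb E[T]$.

By Markov's inequality and the waiting-time bound, $T\le nN(K^{3/4}+\ell+\ell^{3/4})$ with probability $1-\OO(K^{-1/4})$. Since $K\ge2(n-1)$, the second claim follows.
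\end{proof}

\section{Tightness}
\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following hold for all $\alpha\ge3$ and $n\ge C$.
\begin{enumerate}
\item[I.] If $Cn\le m\le n^2/C$, then some connected graph with exactly $n$ nodes and $m$ edges has a forced run of length at least $(1-\epsilon)K$.
\item[II.] If $(1+\epsilon)n\le m\le(1-\epsilon)\binom n2$, then some connected graph with exactly $n$ nodes and $m$ edges has a forced run of length at least $K/C$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper} and the waiting-time bound, this gives the following.

\begin{corollary}\label{cor:main}
Let $\alpha\ge3$, and consider the worst case of the APD model over all connected graphs with $n$ nodes and $m$ edges and all initial profiles. Both in expectation and w.h.p., the convergence time is
\begin{itemize}
\item $(\frac14+o(1))\,nm\alpha(\alpha-1)^3$ if $m/n\to\infty$ and $m/n^2\to0$;
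\item $\Theta(nm\alpha^4)$ if $(1+\epsilon)n\le m\le(1-\epsilon)\binom n2$ for a fixed $\epsilon>0$.
\end{itemize}
\end{corollary}

The proof of Theorem~\ref{thm:lower} has two ingredients. Lemma~\ref{lem:force} turns a suitable schedule, which we call a plan, into a forced run. It is proved in the appendix, Section~\ref{app:force}. Proposition~\ref{prop:plan} supplies a long plan.

\subsection{Plans}
As an intermediate device we use \emph{biased graphs}. Some nodes are designated as \emph{tuned}. At a tuned node $v$, a fixed antisymmetric integer function $\beta_v(x,y)$ is added to the margin $\mu_v(x,y)$. All values of $\beta_v$ must have the same parity. Gains and enabled swaps are defined from the modified margins.

Choosing $\beta_v$ is the same as choosing the initial gains at $v$, subject only to their having a common parity. To \emph{pin} a pair at $v$ means to give it initial gain $-2d(v)$ or $-2d(v)-1$, whichever has the required parity. A margin stays within $2d(v)$ of its initial value, so a pinned pair is never enabled.

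A \emph{plan} consists of a connected biased graph $H$, an initial profile, and a nonempty sequence of moves. The nodes are partitioned into independent sets called \emph{cells}, and all nodes of a cell start with the same order. Each cell is enumerated, and its first and last nodes count as tuned, possibly with zero bias. Initial gains at $v$ have absolute value at most $3d(v)$. In a \emph{move}, all nodes of one cell swap the same adjacent pair. We require two properties.
\begin{enumerate}
\item[(P1)] Just before a move, its pair has gain $1$ at every node of the cell. If the cell is a single node, gain $0$ is also allowed.
\item[(P2)] Initially and after every move, every adjacent pair at every node has gain at most $1$.
\end{enumerate}
Many swaps may be enabled at once in a plan. The \emph{weight} of a plan is the sum, over its moves, of the size of the moving cell.

\begin{lemma}\label{lem:force}
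Consider a plan on $q\ge3$ alternatives with $n_H$ nodes, $m_H$ edges, $S$ moves, and weight $\omega$, whose tuned nodes have degree sum $D$. Let $r\ge1$ be odd and let $\alpha\ge qr$. There are numbers
\[
n_1=\OO_q(n_H+S),\qquad m_1=m_H+\OO_q(n_H+S+D)
\]
with the following property. Whenever
\begin{equation}\label{eq:room}
n>n_1\qquad\text{and}\qquad m_1+n\le m\le\binom{n-n_1}{2},
\end{equation}
some connected graph with $n$ nodes, $m$ edges, and no biases has a forced run on $\alpha$ alternatives of length at least $r^2\omega$.
\end{lemma}

\subsection{A Long Plan}
We need neighbors that disagree on many pairs although no adjacent pair has a large gain. The following orders achieve this. For $q=3$ one can take $xyz,\ yzx,\ zxy,\ \ldots$

\begin{lemma}\label{lem:orders}
For $q\ge3$ there are orders $\rho_1,\rho_2,\ldots$ on $q$ alternatives such that, for every $j\ge2$:
\begin{enumerate}
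\item[(a)] on each of its adjacent pairs, $\rho_j$ agrees with $\rho_{j-1}$ or with $\rho_{j+1}$;
\item[(b)] the numbers of pairs on which $\rho_j$ disagrees with $\rho_{j-1}$ and with $\rho_{j+1}$ sum to $(q-1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $q-1$ adjacent pairs of an order split into two matchings according to the parity of their positions. Take any $\rho_1$ and call its matchings $P_1$ and $Q_1$. To obtain $\rho_{j+1}$, reverse $\rho_j$ and then swap back every pair of $Q_j$. These pairs form one of the two matchings of $\rho_{j+1}$. Call it $P_{j+1}$, and call the other one $Q_{j+1}$.

Now $\rho_j$ agrees with $\rho_{j-1}$ exactly on $P_j$, and with $\rho_{j+1}$ exactly on $Q_j$. This proves (a), and the sum in (b) is $2\binom q2-(q-1)=(q-1)^2$.
\end{proof}

\begin{proposition}\label{prop:plan}
Let $q\ge3$, and let $h,k,L$ be positive integers with $h$ even and $k+h+1\le L$. There is a plan on $q$ alternatives with
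\[
n_H,S=\OO_q(hL),\quad D=\OO_q((k+h)L),\quad m_H=2hkL+\OO_q(kL+h^2L),
\]
and weight at least $hkL(q-1)^2$.
\end{proposition}
\begin{proof}
Two chains of layers store the potential and pass it, with little loss, to single nodes called drivers. The drivers spend it by flipping large cells, called wheels, back and forth.

\textbf{Graph.} For each sign $\sigma\in\{+,-\}$, take \emph{layers} $V_1^\sigma,\ldots,V_{h+1}^\sigma$ of $L$ nodes each. Join $V_i^\sigma$ to $V_{i+1}^\sigma$ by a $(k+i+1)$-regular bipartite graph.

For each unordered pair $e$ of alternatives, take two \emph{filters} $F_e^+,F_e^-$ and a \emph{wheel} $W_e$, each of $L$ nodes, and $k$ \emph{drivers} of each sign. Join $F_e^\sigma$ to $V_1^\sigma$ by a $(k+1)$-regular bipartite graph. Join each driver of $e$ with sign $\sigma$ to all of $F_e^\sigma\cup W_e$. This graph is connected. Its cells are the layers, the filters, the wheels, and the individual drivers.

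\textbf{Initial profile.} Layer $V_i^+$ holds $\rho_i$, and $V_i^-$ holds its reverse. For each $e$, fix an alternative $z\notin e$. Write $e=\{x,y\}$, where $V_1^\sigma$ ranks $x$ above $y$. The order of $F_e^\sigma$ starts with $xy$, and the orders of its drivers start with $xzy$. The rest of these orders is arbitrary. The wheel $W_e$ starts with the order of $F_e^+$.

\textbf{Biases.} The layers $V_2^\sigma,\ldots,V_h^\sigma$ have no bias, and all pairs are pinned in $V_{h+1}^\sigma$. The other cells are tuned as follows, with all unmentioned pairs pinned.
\begin{itemize}
\item In $V_1^\sigma$, the bias on each pair $e$ cancels the contribution of the filters $F_{e'}^\sigma$ with $e'\ne e$. These filters never swap $e$.
\item In $F_e^\sigma$, the pair $e$ has no bias.
\item In $W_e$, the pair $e$ has initial gain $-1$.
\item At a driver of $e$, the pair $e$ has no bias, and $\{x,z\}$ and $\{y,z\}$ have initial gain $0$.
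\end{itemize}
These gains are odd in the first three cases and even in the last, so the parity condition holds. Their absolute values are at most $3d(v)$.

\textbf{Moves.} For $j=1,\ldots,h$, and for each $j$ in the order $i=j,j-1,\ldots,1$, take $V_i^+$ from $\rho_j$ to $\rho_{j+1}$ along a shortest sequence of adjacent swaps. Such a sequence swaps exactly the pairs on which the two orders differ, once each. After each of these moves, $V_i^-$ swaps the same pair, so it is again the reverse of $V_i^+$.

Whenever $V_1^+$ and $V_1^-$ have just swapped a pair $e$, insert the following \emph{discharge}. First both filters of $e$ swap $e$. Then each of the $2k$ drivers of $e$ takes one turn. The signs alternate, starting with the sign whose drivers agree with $W_e$ on $e$. A driver whose order currently starts with $xzy$, where $e=\{x,y\}$, uses its turn for the three moves
\[
xzy\ \to\ zxy\ \to\ zyx\ \to\ yzx .
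\]
After each turn, $W_e$ swaps $e$.

Initially and after every discharge, $V_1^\sigma$, $F_e^\sigma$, and the drivers of sign $\sigma$ agree on $e$, and the two signs disagree. Hence the starting sign is well defined. Also, at the start of its turn, every driver agrees with the wheel and disagrees with its filter on $e$.

\textbf{Gains in the layers.} By symmetry, consider the sign $+$. For a pair $e$, regard $F_e^+$ as layer $0$. The gain of $e$ in layer $l\in\{1,\ldots,h\}$ is then $\pm(k+l+1)\pm(k+l)$. It exceeds $1$ only if layers $l-1$ and $l+1$ both disagree with layer $l$ on $e$.

While layer $i$ goes from $\rho_j$ to $\rho_{j+1}$, layers $1,\ldots,i-1$ hold $\rho_j$, layers $i+1,\ldots,j+1$ hold $\rho_{j+1}$, and each layer $l>j+1$ holds $\rho_l$. Before each move of layer $i$, layer $i+1$ disagrees with it on the relevant pair and layer $i-1$ agrees. The gain is $1$, as (P1) requires.

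For (P2), note that layer $1$ disagrees with $F_e^+$ on $e$ only between its own swap of $e$ and the swap of the filter. At those times it agrees with layer $2$ on $e$. For $2\le l\le h$ there are three cases.
\begin{itemize}
\item If $l\le j$ and $l\ne i$, then layer $l$ has the same order as one of its neighboring layers.
\item If $l=i$, then on every pair it agrees with $\rho_j$ or $\rho_{j+1}$, the orders of its neighboring layers.
\item If $l>j$, then layers $l$ and $l+1$ hold $\rho_l$ and $\rho_{l+1}$. Layer $l-1$ agrees with $\rho_l$ wherever $\rho_{l-1}$ does. So Lemma~\ref{lem:orders}(a) applies.
\end{itemize}

\textbf{Gains in the other cells.} When a filter agrees with its first layer on $e$, its gain on $e$ is at most $k-(k+1)=-1$. When it disagrees, all its drivers agree with it, so the gain is $1$.

The gain of $e$ in the wheel rises from $-1$ to $1$ when a driver swaps $e$. It returns to $-1$ when the wheel follows.

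At a driver, $\{x,z\}$ and $\{y,z\}$ always have gain $0$, because no neighbor swaps them. The pair $e$ is adjacent only during the driver's turn. Its filter and its wheel then disagree on $e$ and have the same size, so this gain is $0$ as well. This proves (P1) and (P2).

\textbf{Counting.} By Lemma~\ref{lem:orders}(b) there are $h(q-1)^2/2$ discharges. Each moves a wheel $2k$ times, so $\omega\ge hkL(q-1)^2$. There are $\OO_q(hL)$ nodes and $\OO_q(h^2+hk)=\OO_q(hL)$ moves. The number of edges is
\[
2L\sum_{i=1}^h(k+i+1)+\binom q2\bigl(2(k+1)L+4kL\bigr)=2hkL+\OO_q(kL+h^2L).
\]
The tuned nodes are $\OO_q(k)$ drivers of degree $2L$ and $\OO_q(L+h)=\OO_q(L)$ further nodes of degree $\OO_q(k+h)$. This gives the bound on $D$.
\end{proof}

\subsection{Choosing the Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:force} to the plan of Proposition~\ref{prop:plan}. For some $C_0\ge1$ depending only on an upper bound for $q$, we have
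\[
n_1\le C_0hL,\qquad m_1\le2hkL+C_0(kL+h^2L).
\]
Provided that~\eqref{eq:room} holds, we obtain a forced run of length $\ell\ge hkL\,r^2(q-1)^2$.

\textit{Part I.} Put $\eta=\epsilon/7$ and $q_0=\lceil1/\eta\rceil$. If $\alpha\le2q_0^2$, take $q=\alpha$ and $r=1$. Otherwise take $q=q_0$, and let $r$ be the largest odd integer with $qr\le\alpha$; then $r(q-1)\ge(1-1/q)(\alpha-2q)$. In both cases,
\[
q\le2q_0^2\qquad\text{and}\qquad r(q-1)\ge(1-\eta)^2(\alpha-1).
\]
In particular, $C_0$ depends only on $\epsilon$. Fix an even $h\ge C_0/\eta$, and set
\[
L=\Bigl\lfloor\frac{n}{2C_0h}\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac{(1-2\eta)m}{2hL}\Bigr\rfloor .
\]
Up to factors depending on $\epsilon$, $L$ is of order $n$ and $k$ is of order $m/n$. For large $C$, the assumption $Cn\le m\le n^2/C$ therefore gives $k\ge C_0h/\eta$, $k+h+1\le L$, and $n\le\eta m$. It follows that $n_1\le n/2$ and
\[
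m_1\le(1+\eta)\,2hkL\le(1-\eta)m\le m-n .
\]
Since $m\le n^2/C$, condition~\eqref{eq:room} holds. Finally, $2hkL\ge(1-2\eta)m-n\ge(1-3\eta)m$. Hence $\ell\ge(1-3\eta)(1-\eta)^4K\ge(1-\epsilon)K$.

\textit{Part II.} Take $q=3$ and $h=2$. Let $r$ be the largest odd integer with $3r\le\alpha$, so that $r\ge\alpha/9$. For a small $\delta>0$, set $L=\lfloor\delta n\rfloor$ and $k=\lceil\delta m/n\rceil$. For large $n$ we have $k+3\le L$ and $\delta^2m/2\le kL\le2\delta m$. Thus $n_1=\OO(\delta n)$ and $m_1=\OO(\delta m)$, with absolute constants. Since $m-n\ge\epsilon m/2$ and $m\le(1-\epsilon)\binom n2$, condition~\eqref{eq:room} holds when $\delta$ is small in terms of $\epsilon$. The run has length $\ell\ge8kLr^2\ge4\delta^2m\alpha^2/81$.
\end{proof}

\textbf{Synchronous Set-up.} In the SPD model, a forced run of length $\ell$ takes $N\ell$ rounds in expectation. For an upper bound, suppose that $n<N$. In one round, $\Phi$ decreases by at least the sum of the gains of the swaps made, minus twice the number of edges whose ends swap the same pair. Each enabled swap therefore contributes at least $1/N-n/N^2$ to the expected decrease. Additive drift gives $\mathbb E[T]\le mN^2/(1-n/N)$. Consequently, if $n=o(\alpha^2)$, $m/n\to\infty$, and $m/n^2\to0$, the worst-case expected convergence time of the SPD model is $(\frac14+o(1))m\alpha^4$.

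\section{Convergence in Directed Graphs}\label{sec:directed}
In a directed graph, each node has a set of \emph{influencers}, which replaces its neighborhood in the updating rule. In the next example all these sets have odd size, so ties never arise.

\begin{theorem}\label{thm:directed}
There is a directed graph on $20$ nodes, each with five influencers, that has an infinite forced run for every $\alpha\ge3$. From its initial profile, neither the APD model nor the SPD model can reach a fixed profile.
\end{theorem}
\begin{proof}
It suffices to take $\alpha=3$. Further alternatives can be placed at the bottom in a common order, where they never move. Number the orders
\[
xyz,\quad yxz,\quad yzx,\quad zyx,\quad zxy,\quad xzy
\]
by the \emph{states} $0,\ldots,5\in\mathbb Z_6$. The nodes are the elements of $\mathbb Z_{20}$, and node $i$ has the influencers $i+2$, $i+6$, $i+10$, $i+14$, and $i+19$. A node in state $s$ can advance to $s+1$ exactly when at least three influencers have states in $\{s+1,s+2,s+3\}$. It can retreat to $s-1$ exactly when at least three have states in $\{s-1,s-2,s-3\}$.

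For an integer $t$, let $\mathcal Q_t$ be the profile in which node $t+j\bmod20$ has state $t+j\bmod6$, for $j=0,\ldots,19$. Since $20\equiv2\pmod6$, advancing node $t$ twice turns $\mathcal Q_t$ into $\mathcal Q_{t+1}$. We claim that these steps form a forced run. Adding $1$ to all node labels and all states preserves the rule and maps $\mathcal Q_t$ to $\mathcal Q_{t+1}$. It is therefore enough to follow node $0$ from $\mathcal Q_0$ to $\mathcal Q_{20}$.

In $\mathcal Q_0$ its influencers have states $(2,0,4,2,1)$. Both in state $0$ and in state $1$, node $0$ can thus advance and cannot retreat. It then waits in state $2$ while its five influencers advance twice each, in the order listed. The table counts the influencers that support each of its two swaps, initially and after each of these ten steps.
\[
\begin{array}{l|c|ccccc}
 &\text{start}&2\to3\to4&0\to1\to2&4\to5\to0&2\to3\to4&1\to2\to3\\\hline
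\text{in }\{3,4,5\}&1&2,2&2,2&2,1&2,2&2,3\\
\text{in }\{5,0,1\}&2&2,2&2,1&2,2&2,2&1,1
\end{array}
\]
A count reaches three only after the last step. That profile is $\mathcal Q_{20}$, where node $0$ is due to advance again.
\end{proof}

\section{Future Work}
\textbf{Extreme Densities.} We have not determined the leading constant when $m=\Theta(n)$ or $m=\Theta(n^2)$. Our lower bounds also do not cover trees or nearly complete graphs.

\textbf{Synchronous Model.} The convergence time of the SPD model with few alternatives is not determined by our arguments, because simultaneous swaps can increase the potential.

\textbf{Directed Graphs.} It would be useful to characterize the directed graphs on which the process converges from every profile.

\appendix
\section{Eliminated Proofs}
\subsection{Removing Biases}
Biases can be replaced by neighbors that never change. For the number of such neighbors to be independent of $\alpha$, the biases need some structure.

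Fix a \emph{reference order} $<$ on the alternatives and a partition of them into $t$ classes. The \emph{type} of a pair $x<y$ is the ordered pair consisting of the class of $x$ and the class of $y$. An antisymmetric function is \emph{typed} if its value on $x<y$ depends only on the type. An order is typed if its function $\chi$ is.

\begin{lemma}\label{lem:anchor}
Let $G_0$ be a connected biased graph with $n_0$ nodes, $m_0$ edges, and at least one nonzero bias. Let $D_0$ be the degree sum of its tuned nodes. Suppose that all initial orders and initial margins are typed, and that the initial margins at $v$ have absolute value at most $6d(v)$. Then there are $n_1=\OO_t(n_0)$ and $m_1=m_0+\OO_t(n_0+D_0)$ with the following property. Under~\eqref{eq:room}, $G_0$ and its profile extend to a connected unbiased graph with $n$ nodes and $m$ edges, in which the new nodes never have an enabled swap and contribute exactly $\beta_v$ to the margins of each old node $v$ (zero if $v$ is untuned).
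\end{lemma}
\begin{proof}
Each bias $\beta_v=\mu_v-\sum_{u\in\Gamma(v)}\chi_u$ is typed and bounded in absolute value by $7d(v)$. For a set $X$, let $[X]$ list it in the reference order, and let $\overline{[X]}$ be the reverse list. Given a type $(X,Y)$, let $Z$ be the set of alternatives outside $X\cup Y$. Consider the two orders
\[
[X\cup Y]\,[Z]\ \text{ and }\ \overline{[Z]}\;\overline{[X]}\;\overline{[Y]}\quad\text{if }X\ne Y,
\qquad
[X]\,[Z]\ \text{ and }\ \overline{[Z]}\,[X]\quad\text{if }X=Y.
\]
Their functions $\chi$ sum to $2$ on the pairs $x<y$ of type $(X,Y)$, and to $0$ on all other pairs $x<y$. Reversing both orders changes the sign. One copy of the reference order changes the parity of all values. Hence, for an integer $c_t\ge2$ depending only on $t$, each $\beta_v$ is the sum of the functions $\chi$ of at most $c_td(v)$ orders. These orders come from a common list of size at most $4t^2+1$.

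For each order that is needed, create two sets $Q,Q'$ of $c_tn_0$ nodes holding that order. Go through the tuned nodes, and give each one its required number of neighbors in $Q$, using the nodes of $Q$ in cyclic order. No parallel edges arise. Each node of $Q$ receives at most $\lambda:=\lceil D_0/n_0\rceil$ edges, where $1\le\lambda\le n_0$. Join $Q$ and $Q'$ by a connected $(\lambda+1)$-regular bipartite graph. The resulting graph is connected. Let $n_1$ and $m_1$ be its numbers of nodes and edges; they have the stated sizes.

By~\eqref{eq:room}, there is a connected graph with $n-n_1$ nodes and $m-m_1-1$ edges. Attach it by one edge to a node of some set $Q$, and give all its nodes the order of $Q$. For every new node, a strict majority of its neighbors are new nodes with the same order. So no new node ever has an enabled swap.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:force}}\label{app:force}
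We build a biased graph $G_0$ and a sequence of swaps, called the \emph{script}. We show that the script is a forced run and then apply Lemma~\ref{lem:anchor}.

\textbf{Blocks.} Replace each alternative of the plan by a \emph{block} of $r$ alternatives. The remaining $\alpha-qr$ alternatives are \emph{spare}. The reference order lists the blocks one after another, followed by the spare alternatives. Each node of $H$ initially ranks the blocks as in the plan, with the spare alternatives at the bottom. Within a block and among the spare alternatives it uses the reference order. For each cell, with enumeration $w_1,\ldots,w_l$, add the edges of the path $w_1\cdots w_l$.

\textbf{Phases.} Each move of the plan becomes a \emph{phase} of the script. Suppose that the cell $\{w_1,\ldots,w_l\}$ lifts block $B$ over block $A$. From top to bottom, write $A=a_r\cdots a_1$ and $B=b_1\cdots b_r$. Let $c$ be the first alternative of some third block, and put $b_0:=c$.

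Create eight new \emph{control nodes} $R_0,R_1,U_0,U_1,p_1,\ldots,p_4$ for this phase. Join each of $R_0,R_1$ to each of the other six. Add the edges $p_1p_2$, $p_2p_3$, $p_2w_1$, $p_3w_1$, and $w_lp_4$. The initial orders begin as follows and continue with the remaining alternatives in the reference order:
\[
p_1,\ldots,p_4:\ A\,B,\qquad R_0:\ A\,c\,B,\qquad R_1:\ A\,B\,c,\qquad U_1:\ A\,c,\qquad U_0:\ a_r\cdots a_2\,c\,a_1 .
\]
Read the indices of $R$ and $U$ modulo $2$. The phase performs the following steps for $i=1,\ldots,r$.
\begin{enumerate}
\item For $j=0,\ldots,r-1$: node $R_j$ makes $b_j\up a_i$ and then $b_{j+1}\up a_i$. Next, the nodes $p_1,p_2,p_3,w_1,\ldots,w_l,p_4$ make $b_{j+1}\up a_i$, in this order. We call the latter sequence a \emph{wave}.
\item Node $R_1$ makes $b_r\up a_i$ and then $c\up a_i$.
\item If $i<r$, node $U_i$ makes $c\up a_i$ and then $c\up a_{i+1}$.
\end{enumerate}
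All these swaps involve adjacent alternatives. Indeed, since $r$ is odd, $a_i$ sinks through $c,b_1,\ldots,b_r$ at $R_0$, through $b_1,\ldots,b_r,c$ at $R_1$, and through $b_1,\ldots,b_r$ at the nodes of the waves. At $U_0$ and $U_1$, the alternative $c$ rises one position at a time. At the end of the phase, the cell has exchanged $A$ and $B$ by $r^2l$ swaps.

\textbf{Links.} Call an alternative \emph{extreme} if it is first or last in its block. A phase starts with $c\up a_1$ at $R_0$ and ends with $c\up a_r$ at $R_1$. Both swaps involve only extreme alternatives.

Any two such swaps $x\up y$ and $x'\up y'$ are joined by a sequence of at most three steps, each of which replaces one entry by another extreme alternative. Go through $x'\up y$ if $x'\ne y$, or through $x\up y'$ if $y'\ne x$. Otherwise go through $x\up z$ and $y\up z$ for a third extreme alternative $z$. Omit repetitions.

Let $e_0,\ldots,e_s$ be such a sequence from the last swap of one phase to the first swap of the next. Connect $R_1$ of the former phase to $R_0$ of the latter through a path of new control nodes $v_0,v_1',v_1,\ldots,v_s',v_s$. Between the two phases, these nodes act in path order. Node $v_i$ makes the single swap $e_i$, whose pair is initially at the top of its order. Node $v_i'$ makes $e_{i-1}$ and then $e_i$. If these are $x\up y$ and $x\up y'$, its order begins with $y'yx$. If they are $x\up y$ and $x'\up y$, its order begins with $yxx'$. The remaining alternatives again follow in the reference order.

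This completes the graph $G_0$ and the script. The script has length at least $r^2\omega$ and the following properties.
\begin{enumerate}
\item[(S1)] No control node swaps a pair twice. No two swaps in one phase are opposite, and adjacent control nodes never make opposite swaps.
\item[(S2)] Apart from the first swap of the script, every swap of a control node directly follows either the same swap at a neighbor, or a swap at the same node that makes its pair adjacent for the first time.
\end{enumerate}
Property (S2) and the first part of (S1) can be read off the lists above. For the rest of (S1), every swap in a phase lifts an alternative outside $A$ over one in $A$. Every edge of a link has an end $v_i$ that makes only the swap $e_i$, and its other end also makes $e_i$.

\textbf{Behavior of the control nodes.} We tune every control node $u$. If $u$ makes $x\up y$ in the script, choose the bias so that $\mu_u(x,y)=1$ just before that swap. Pin all other pairs. The initial gains are odd and have absolute value at most $2d(u)+1$.

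Each scripted swap $x\up y$ of $u$ is then enabled when it is due. We must show that it is not enabled earlier, and that $y\up x$ is not enabled later.

Suppose first that $u$ has no neighbor in $H$. By (S1), $\mu_u(x,y)$ never decreases, so it stays positive after the swap. By (S2), at every earlier time either $\mu_u(x,y)\le-1$ or the pair is not adjacent.

Otherwise $u$ is one of $p_2,p_3,p_4$, and it has exactly one neighbor in $H$. During the phase of $u$, the same argument applies. In that phase, at least two neighbors make $x\up y$ before $u$: one of $R_0,R_1$, and the predecessor of $u$ in the wave. The other of $R_0,R_1$ makes it after $u$. Hence $\mu_u(x,y)\le-3$ at the start of the phase, and $\mu_u(x,y)\ge3$ at its end. Outside the phase, the only neighbor of $u$ that acts is the one in $H$, and it shifts the margin by at most $2$ in total. So the margin is negative before the phase and positive after it.

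\textbf{Behavior of the nodes of $H$.} Let $w$ be a node of $H$, and consider two alternatives in different blocks. Their \emph{plan gain} $\hat g$ at $w$ is the gain computed from the current orders of the neighbors of $w$ in $H$, together with the bias that the plan gives to the two blocks.

We claim that $\hat g\le1$ throughout the script, whenever the pair is adjacent at $w$. Outside the phases this is (P2). During a phase, there are two cases.
\begin{itemize}
\item Suppose $w$ is outside the moving cell. Its order is constant, and $\hat g$ changes monotonically between its values at the start and at the end of the phase. Both values are at most $1$ by (P2).
\item Suppose $w$ is in the moving cell. None of its neighbors in $H$ moves. By (P1), a pair in $A\times B$ has $\hat g\in\{0,1\}$ before its swap and $\hat g\in\{0,-1\}$ afterwards. For any other adjacent pair, $\hat g$ is constant during the phase, and the two blocks are adjacent before or after the move. So (P2) applies.
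\end{itemize}

Put $\kappa=3$ if $w$ is the first node of its cell, and $\kappa=2$ otherwise. If $w$ is tuned in the plan, tune it in $G_0$ so that every pair from different blocks has initial gain $\hat g-\kappa$, and pin all other pairs. If $w$ is untuned, leave it untuned. It is then an interior node of its path, so its two new neighbors give the same formula $\hat g-\kappa$. On all other pairs, it always agrees with all its neighbors.

In each wave through the cell of $w$, exactly $\kappa$ of the new neighbors of $w$ make the same swap as $w$. The new neighbors make no other swaps. The gain at $w$ therefore remains $\hat g-\kappa$, except on the pair of a wave that is currently passing through its cell. By the claim, no other pair is enabled at $w$.

Now consider the pair of the current wave, and let $g$ be its gain in (P1). At $w_1$ the gain starts at $g-3$. It becomes $g-1\le0$ when $p_2$ swaps, and $g+1>0$ when $p_3$ swaps. At $w_i$ with $i\ge2$ we have $g=1$, and the gain rises from $-1$ to $1$ exactly when $w_{i-1}$ swaps. Once a node has swapped, its gain is negative and does not increase during the wave. Thus a swap is enabled at a node of $H$ exactly when it is due. The script is a forced run on $G_0$.

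\textbf{Types.} Make each extreme alternative a singleton class. Split the rest of each block into two classes by the parity of the position, and let the spare alternatives form one more class. There are at most $4q+1$ classes. Every initial order is a concatenation of unions of classes, each listed in the reference order, so it is typed. The initial margins at nodes of $H$ are typed by their definition.

At a control node, the initial margin of a pair is determined by the initial orders and by the subsequence of the script that concerns this pair. For $\{a_i,b_j\}$, the nodes that swap it in a given phase, their sequence, and the direction depend only on the parity of $j$. For $\{a_i,c\}$, they depend only on the parity of $i$, on whether $i=1$, and on whether $i=r$. The alternative $c$ and all alternatives used in links form singleton classes. Hence these margins are typed too.

\textbf{Size.} The graph $G_0$ is connected. It has $n_H+\OO(S)$ nodes and $m_H+\OO(n_H+S)$ edges, and its tuned nodes have degree sum $D+\OO(n_H+S)$. All initial margins at $v$ have absolute value at most $3d(v)+3\le6d(v)$, and the pinned pairs have nonzero bias. Lemma~\ref{lem:anchor} now gives an unbiased graph of the required size on which the script is a forced run. \qed

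\end{document}
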